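# On Generic Data Manifolds, Minimizing the Score Matching Loss Blows Up Its Wasserstein Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon, Fan and Lee bounded the Wasserstein error of a score-based generative model by $A\sqrt{J_{SM}}$. Here $J_{SM}$ is the score matching loss, and $A$ is exponential in the one-sided Lipschitz constant of the learned score. Their experiments show that lowering $A$ can raise the loss. In this work, we find sharp exponents for this trade-off, optimized over all score models. If the data lie on a generic closed submanifold of $\mathbb R^d$, every model has $A\ge J_{SM}^{-1-1/d+o(1)}$, so the bound diverges as the loss tends to zero. Their finer, time-resolved bound is at least $\varepsilon^{d/(3d+2)+o(1)}$ whenever the score error at high noise is $\varepsilon$. Both exponents are optimal in every dimension $d\ge2$. Without genericity, a $k$-dimensional hole in the support forces the exponents $2/(k+1)$ and $(k+1)/(k+5)$, and round spheres attain them. The proofs combine a formula for the trade-off with Morse theory for the noised density.

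## 1 Introduction

Score-based generative models are trained by regressing a vector field onto the score of the noised data. Kwon, Fan and Lee [8] proved that this training controls the Wasserstein distance between the data distribution and the generated distribution. Up to an initialization term, their bound reads $W_2\le A\sqrt{J_{SM}}$. Estimates of the same type now underlie several statistical guarantees for diffusion models and flow matching [7, 14].

The factor $A$ depends on the trained network. In Section 4.2.2 of [8], spectral normalization and weight clipping reduce $A$, but strong regularization increases the loss. The bound proves convergence only if the loss can fall faster than $A^2$ grows.

This leads to a question: *how small can the bound be made if the score model may be chosen freely?* The irregularity of the exact score does not settle this. A model need only be accurate on average, so it may smooth the score wherever the noised data are rare. We show that this freedom is not enough.

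> **On a generic data manifold, every score model with sufficiently small loss has $A\sqrt{J_{SM}}\ \ge\ 1/\sqrt{J_{SM}}$.**

The contributions are the following.

- (Theorem 1) We bound the optimal trade-off in both inequalities of [8] from below, and for data on manifolds from above, by explicit integrals of a posterior variance profile.
- (Theorem 2) We find the sharp exponents for generic closed submanifolds of $\mathbb R^d$.
- (Theorem 3) We find the sharp exponents forced by a hole of a given dimension. They do not depend on the ambient dimension or on the size of the hole.
- (Corollaries 1 and 2) Every nonconvex support loses a power, and a reentrant corner loses all powers. On generic manifolds, the bounds of [8] cannot certify the rate $n^{-1/6}$ from $n$ samples, even in a one-parameter family.

**Notations:** We write $|\cdot|$ for the Euclidean norm. For a compact set $K$, let $D(x)$ be the distance from $x$ to $K$, let $\Gamma(x)$ be the set of points of $K$ nearest to $x$, and let $K^r=\{D\le r\}$. A closed manifold is compact and has no boundary. Reduced homology $\tilde H_k$ has coefficients in $\mathbb Z/2$. Constants and $o(1)$ terms may depend on the data and the time horizon, but never on the model.

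## 2 Preliminaries and related works

### 2.1 The forward and reverse processes

Let $p_t=\mu*\mathcal N(0,t\,\mathrm{Id})$ for $\delta\le t\le T$. The data distribution is $p_\delta$. Taking $\delta=0$ gives $\mu$ itself. Taking $\delta>0$ gives a smooth positive density, as assumed in [8], and also describes early stopping.

The reverse process starts from $q_T=p_T$, has drift $s(x,t)$ and unit noise, and ends with law $q_\delta$. The score model $s$ satisfies the one-sided Lipschitz condition
$$(s(x,t)-s(y,t))\cdot(x-y)\le L_s(t)|x-y|^2. \tag{1}$$

### 2.2 The objective function and the upper bounds

Set
$$b(t)=\mathbb E_{p_t}|s(\cdot,t)-\nabla\log p_t|^2,\qquad I(t)=\exp\int_\delta^tL_s,\qquad J_{SM}=\frac12\int_\delta^Tb\,dt.$$
Under the regularity assumptions of [8], Theorem 1 and Corollary 1 of that paper state that
$$W_2(p_\delta,q_\delta)\le J_I\le A\sqrt{J_{SM}},\qquad J_I=\int_\delta^TI\sqrt b\,dt,\qquad A=\Big(2\int_\delta^TI^2dt\Big)^{1/2}. \tag{2}$$
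An inexact initialization only adds a nonnegative term.

This setting includes the DDPM process $dx=-\frac12\beta x\,dt+g\,d\mathbf w$ used in [8]. Put $a=\exp(-\frac12\int_0^t\beta)$, $y=x/a$, $d\tilde t=g^2a^{-2}dt$ and $\tilde s(y)=a\,s(ay)$. Then $\tilde b=a^2b$ and $\tilde I=aI$, where $I$ is the integrating factor of [8]. Hence $J_{SM}$ (with weight $g^2$), $J_I$ and $A$ are all unchanged.

Let $\mathrm{err}(s)=\int_{T/2}^T\sqrt b\,dt$ be the score error at high noise. We study
$$A^*(\varepsilon)=\inf\{A:\ J_{SM}\le\varepsilon\},\qquad J_I^*(\varepsilon)=\inf\{J_I:\ \mathrm{err}(s)\ge\varepsilon\},$$
with $\inf\emptyset=\infty$. The first is the best constant available at a given loss. The second is the best time-resolved bound available when some error at high noise is unavoidable, as it is with finitely many samples.

### 2.3 The posterior variance profile

Let $K$ be the support of $\mu$. The posterior $\mu_{t,x}(dy)\propto e^{-|x-y|^2/2t}\mu(dy)$ has mean $m_t(x)$ and covariance $\Sigma_t(x)$. Tweedie's formulas give
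$$\nabla\log p_t=\frac{m_t-x}{t},\qquad \nabla^2\log p_t=\frac{\Sigma_t}{t^2}-\frac{\mathrm{Id}}t. \tag{3}$$
Define
$$V_t(r)=\max_{x\in K^r}\lambda_{\max}(\Sigma_t(x)),\qquad V_-(r)=\liminf_{t\to0}V_t(r),\qquad V_+(r)=\limsup_{t\to0}V_t(r).$$
These functions are nondecreasing and at most $(\operatorname{diam}K)^2$.

### 2.4 Related works

**Regularity of the exact score.** For compactly supported data, De Bortoli [5] bounds the Hessian in (3) by $O(t^{-2})$, which leads to constants exponential in $1/\delta$. Mooney, Wang, Xin and Yu [10] exhibit a nonconvex planar domain where the order $t^{-2}$ is attained at points with several nearest points. Their example is the closest precedent for our mechanism, but it concerns only the exact score. Under shape constraints on the data, the one-sided constant is integrable in time [13], and this yields nearly minimax rates [7, 14].

**Lower bounds for learned models.** Salmona et al. [11] use Gaussian isoperimetry to show that Lipschitz generators fit separated modes poorly. Such an argument cannot apply to the uniform law on a circle, which is a Lipschitz image of a Gaussian. Cornish et al. [4] show qualitatively that a topological mismatch forces the bi-Lipschitz constant of a normalizing flow to diverge. Gao and Jiao [7, Proposition 3.5] prove an obstruction for two-sided Lipschitz velocities on a cube, and avoid it by using one-sided constants. Zhou [16] constructs particular accurate models that fail to converge in Wasserstein distance.

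Our bounds concern the one-sided constant, hold for every model, and are matched by constructions. We know of no earlier sharp trade-off of this kind.

## 3 The trade-off between the loss and the integrating factor

Proofs are given in Appendices A, B and C, and outlined in Section 5.

### 3.1 Assumptions

The first three assumptions are in force throughout this section.

**(A1)** The support $K$ of $\mu$ is compact, with diameter $R>0$.

**(A2)** A *model* is a Borel field $s$, continuous in $x$, together with a function $L_s\in L^1(\delta,T)$ satisfying (1). It need not be a gradient, and $L_s$ may be negative.

**(A3)** The horizon $T$ is fixed, and $\delta=\delta(\varepsilon)\ge0$ satisfies $\delta\log(1/\varepsilon)\to0$ as $\varepsilon\to0$.

Thus $\delta$ may be zero or any positive power of $\varepsilon$. The last assumption is used only for constructions.

**(A4)** The set $K$ is finite, or it is a closed smooth submanifold on which $\mu$ has a smooth positive density.

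### 3.2 The main results

For a bounded nondecreasing function $V\ge0$, define
$$\alpha(V)=4\int_0^\infty\frac{V(r)}{r^3}\,dr,\qquad \theta(V)=\exp\Big(-\int_0^\infty\frac{8V(r)}{r\,(r^2+4V(r))}\,dr\Big).$$

**Theorem 1.** *As $\varepsilon\to0$,*
$$A^*(\varepsilon)\ge\varepsilon^{-\alpha(V_-)+o(1)},\qquad J_I^*(\varepsilon)\ge\varepsilon^{\theta(V_-)+o(1)}.$$
*If $\alpha(V_-)=\infty$, the first inequality means that $A^*$ grows faster than every power of $1/\varepsilon$. Under (A4), we also have*
$$A^*(\varepsilon)\le\varepsilon^{-\alpha(V_+)+o(1)},\qquad J_I^*(\varepsilon)\le\varepsilon^{\theta(V_+)+o(1)}.$$

Under (A4), both exponents are therefore exact whenever $V_-=V_+$ almost everywhere. For a profile with one step, direct integration gives
$$V=\kappa r_0^2\,\mathbf 1_{r>r_0}\quad\Longrightarrow\quad\alpha(V)=2\kappa,\qquad\theta(V)=\frac1{1+4\kappa}. \tag{4}$$
The radius $r_0$ drops out. This is why geometry can force universal exponents.

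**Theorem 2.** *Let $d\ge2$ and let $M$ be a closed smooth manifold of positive dimension. There is a $C^2$-open, $C^\infty$-dense set of smooth embeddings $M\to\mathbb R^d$ such that, for every $\mu$ whose support is the image of one of them,*
$$A^*(\varepsilon)\ge\varepsilon^{-1-\frac1d+o(1)},\qquad J_I^*(\varepsilon)\ge\varepsilon^{\frac d{3d+2}+o(1)}.$$
*Both exponents are optimal. For each $\gamma>0$ there is a nonempty $C^2$-open set of embeddings of $S^{d-1}$ such that, for every smooth positive density and all small $\varepsilon$,*
$$A^*(\varepsilon)\le\varepsilon^{-1-\frac1d-\gamma},\qquad J_I^*(\varepsilon)\le\varepsilon^{\frac d{3d+2}-\gamma}.$$

Taking $\delta=0$ and $\varepsilon=J_{SM}$ gives $A\sqrt{J_{SM}}\ge J_{SM}^{-1/2-1/d+o(1)}$. This implies the statement in the introduction.

Next we remove genericity and smoothness. Say that $K$ has a *$k$-hole* if the map $\tilde H_k(K^a)\to\tilde H_k(K^{a'})$ is nonzero for some $0<a<a'$. A disconnected compact set has a $0$-hole. A closed submanifold has a $k$-hole whenever $\tilde H_k(K)\ne0$, because its small neighborhoods retract onto it. In particular, it has one for $k=\dim K\ge1$.

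**Theorem 3.** *If $K$ has a $k$-hole, then*
$$A^*(\varepsilon)\ge\varepsilon^{-\frac2{k+1}+o(1)},\qquad J_I^*(\varepsilon)\ge\varepsilon^{\frac{k+1}{k+5}+o(1)}.$$
*Both are equalities for the uniform law on a round sphere $S^k\subset\mathbb R^d$, for all $d>k\ge0$.*

**Remark 1.** The bound $A\sqrt{J_{SM}}$ thus diverges on every disconnected support, every closed curve and every closed surface. On a round $S^k$ with $k\ge4$ it can be made to converge. By Theorem 2, an arbitrarily small perturbation of the sphere destroys this convergence.

**Remark 2.** For the probability flow ODE, Grönwall estimates of the type in [1, 3] involve $I^{1/2}$ in place of $I$. The proof of Theorem 1 applies with $L_s$ and $V_\pm$ halved. The generic exponent becomes $\frac12+\frac1{2d}$, so that bound also diverges.

### 3.3 Nonconvex supports and finite samples

If $\mu$ is log-concave, the exact score satisfies (1) with $L_s=0$, and $A^*\le\sqrt{2T}$. Convexity of the support is necessary for such behavior.

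**Corollary 1.** *If $K$ is not convex, then $\alpha(V_-)>0$ and $\theta(V_-)<1$. If $K=[-1,1]^2\setminus(0,1]^2$, then $\alpha(V_-)=\infty$ and $\theta(V_-)=0$.*

Now let $\varphi$ be an affine function that is nonconstant on $K$, has mean zero under $\mu$, and satisfies $|\varphi|\le1$ on $K$. Consider the family $\mu_h=(1+h\varphi)\mu$ for $|h|\le\frac12$.

**Corollary 2.** *Let $\delta=0$ and $\theta'>\theta(V_-)$. For all large $n$ and every rule that produces a model from $n$ independent samples, there is an $h$ such that, when the data distribution is $\mu_h$,*
$$\mathbb P\big(J_I\ge n^{-\theta'/2}\big)\ge\tfrac14.$$

For comparison, a sample mean estimates $h$ at rate $n^{-1/2}$. Since $W_2^2\le R^2\,\mathrm{TV}$, it estimates $\mu_h$ in $W_2$ at rate $n^{-1/4}$ or better. Yet (2) cannot certify $n^{-1/6}$ on a generic manifold, or any polynomial rate on an L-shaped domain.

## 4 Examples

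**Four clusters.** The mixture used in the experiments of [8] is a smoothing of the uniform law on $\{\pm a\}^2$. For this law, $\Sigma_t(x)$ is diagonal with entries $a^2\operatorname{sech}^2(ax_i/t)$, so $V_\pm=a^2\mathbf 1_{r\ge a}$. Hence
$$A^*(\varepsilon)=\varepsilon^{-2+o(1)},\qquad J_I^*(\varepsilon)=\varepsilon^{1/5+o(1)}.$$

**Two moons.** The noiseless version of this dataset is disconnected. By Theorem 3, the two expressions above are lower bounds for it.

**Points on a line.** Let $K\subset\mathbb R$ be finite. Let $a_1<\dots<a_m$ be the distinct half-lengths of its gaps, and put $a_{m+1}=\infty$. Lemmas 1 and 6 below show that $V_\pm$ equals $0$ on $(0,a_1)$ and $a_i^2$ on $(a_i,a_{i+1})$. The exact exponents are
$$\alpha=2\sum_{i=1}^m\Big(1-\frac{a_i^2}{a_{i+1}^2}\Big),\qquad\theta=\prod_{i=1}^m\frac{1+4a_i^2/a_{i+1}^2}{5}.$$
Each well-separated scale of clustering adds about $2$ to $\alpha$ and divides $\theta$ by about $5$.

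## 5 The main idea of the proofs

This section is an informal guide. At distance $r$ from $K$, the density $p_t$ is roughly $e^{-r^2/2t}$. A model with $b(t)\approx e^{-r^2/2t}$ must therefore follow the score on $K^r$, and it is free elsewhere. By (3), the least possible value of $L_s(t)$ is then about $V(r)/t^2$.

If $J_{SM}=e^{-\ell}$, the relevant radius is $r=\sqrt{2t\ell}$. Hence
$$\log I(T)\approx\int_0^\infty V(\sqrt{2t\ell})\,t^{-2}dt=\alpha(V)\,\ell.$$

For $J_I=e^{-\ell}$ there is a feedback effect. A larger $I(t)$ demands a smaller $b(t)$, which enlarges the region where the score must be followed. Write $t=\tau/\ell$ and $u=1+\ell^{-1}\log I$. Then $r^2=4\tau u$ and $du/d\tau=V(r)/\tau^2$. Eliminating $\tau$ gives $u(\infty)=1/\theta(V)$.

Finally, a $k$-hole that closes at radius $r_0$ forces a saddle of $-\log p_t$ of index $k+1$. At the saddle, the posterior has total variance about $r_0^2$, carried by only $k+1$ directions. This gives $\kappa=1/(k+1)$ in (4). On a generic manifold, the nearest points to the limiting saddle form a simplex. A small displacement then splits the posterior between the ends of the longest edge, and Jung's inequality gives $\kappa=(d+1)/(2d)$.

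## 6 Discussions

**Other inequalities with the same inputs.** One might hope to replace $J_I$ by a smaller function of upper bounds on $L_s$ and $b$. For nonnegative Lipschitz bounds, this is impossible without information about the data.

**Proposition 1.** *Let $\delta=0$ and $\gamma\in(0,1)$, and let $L\ge0$ and $\beta>0$ be continuous on $[0,T]$. There are a mixture $p_0$ of two Gaussians and a model with $L_s=L$ and $b\le\beta$ such that*
$$W_2(p_0,q_0)\ge(1-\gamma)\int_0^TI\sqrt\beta\,dt.$$

**The bound and the true error.** Our lower bounds concern the right-hand sides of (2). They do not say that accurate models generate poor samples. Suppose $\delta=0$ and the estimate $\mathrm{KL}(p_0\|q_0)\le J_{SM}$ of [12] applies. After projecting samples onto the convex hull of $K$, Pinsker's inequality gives an error of at most $R(J_{SM}/2)^{1/4}$.

**Limitations.** We have not proved that $V_-=V_+$ almost everywhere for every law satisfying (A4). Theorems 2 and 3 do not need this. The $o(1)$ terms are not uniform in $\mu$ or $d$. Finally, a condition such as (A3) is necessary: for fixed $\delta>0$, the exact score has zero loss and admits $\log I\le R^2/\delta$.

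## 7 Conclusion

For nonconvex supports, the loss and the constant in the Wasserstein bound of [8] cannot be optimized separately. We found the sharp exponents of their trade-off for generic manifolds and for supports with holes. Since the lower bounds hold for all one-sided Lipschitz fields, no choice of architecture or regularization avoids them.

## A Proof of Theorem 1

### A.1 Proofs

**Two schedules.** Take radii $0<r_1<\dots<r_m<r_{m+1}=\infty$ and numbers $0\le v_1\le\dots\le v_m$. Let $W$ be the step function equal to $0$ on $(0,r_1)$ and to $v_i$ on $[r_i,r_{i+1})$. We use two choices of times $\tau_1<\dots<\tau_m<\tau_{m+1}=\infty$ and numbers $u_i$. Both satisfy
$$u_1=1,\qquad u_{i+1}=u_i+v_i\big(\tau_i^{-1}-\tau_{i+1}^{-1}\big). \tag{5}$$

*Schedule I.* Put $\tau_i=r_i^2/2$ and define $u_i$ by (5). Then $u_{m+1}=1+\alpha(W)$.

*Schedule II.* Put $u_1=1$ and
$$u_{i+1}=u_i\,\frac{1+4v_i/r_i^2}{1+4v_i/r_{i+1}^2},\qquad\tau_i=\frac{r_i^2}{4u_i}.$$
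Clearing the denominator gives (5). The times increase because $\tau_{i+1}/\tau_i=(r_{i+1}^2+4v_i)/(r_i^2+4v_i)$. The derivative of $-\log(1+4v/r^2)$ in $r$ is $8v/(r(r^2+4v))$, so $u_{m+1}=1/\theta(W)$.

**Proof of the lower bounds.** Consider a sequence of models, with parameters $\ell=\ell_j\to\infty$ and $\delta_j\ell_j\to0$, in one of two cases:
$$\text{(I)}\quad J_{SM}\le e^{-\ell},\qquad\qquad\text{(II)}\quad J_I\le e^{-\ell}.$$
We omit the index $j$. Let $\Lambda(t)=\int_\delta^t\max(L_s,0)$.

*Step 1: negative values of $L_s$ do not help.* We claim that, for large $\ell$,
$$I(t)\ge e^{\Lambda(t)-C}\quad\text{on }[\delta,T]. \tag{6}$$
Lemma 3 gives $L_s\ge-C(1+\sqrt b)$, so it suffices to bound $\int\sqrt b$. In case I, Cauchy–Schwarz does this. In case II, we have $I'\ge-CI-CI\sqrt b$ almost everywhere. Therefore
$$e^{Ct}I(t)\ge1-Ce^{CT}J_I\ge\tfrac12,$$
and $\int\sqrt b\le2e^{CT}J_I$. This proves (6).

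*Step 2: most times are accurate.* Pass to a subsequence along which $\Lambda(T/2)/\ell$ tends to its lower limit and $\sum_j1/\ell_j<\infty$. Let $Q=b$ in case I and $Q=I\sqrt b$ in case II, so that $\int Q\le2e^{-\ell}$. By Markov's inequality, the set of $\tau\in(\delta\ell,T\ell)$ with $Q(\tau/\ell)>\ell^2e^{-\ell}$ has measure at most $2/\ell$. By Borel–Cantelli, for almost every $\tau>0$,
$$Q(\tau/\ell)\le\ell^2e^{-\ell}\quad\text{for all large }j. \tag{7}$$

*Step 3: induction over the radii.* Fix radii $r_i$, put $v_i=V_-(r_i)$, and use the schedule with the same label as the case. Let $t_i=\min(\tau_i/\ell,T/2)$. We prove that
$$\liminf\Lambda(t_i)/\ell\ge u_i-1,\qquad i=1,\dots,m+1. \tag{8}$$
This is trivial for $i=1$. Assume it for some $i\le m$. Take $\tau>\tau_i$ satisfying (7), and put $t=\tau/\ell$. In case I, (7) gives
$$\liminf 2t\log(1/b(t))\ge2\tau>r_i^2.$$
In case II, (6) and (7) give $\sqrt{b(t)}\le\ell^2e^{-\ell-\Lambda(t_i)+C}$, and hence
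$$\liminf2t\log(1/b(t))\ge4\tau u_i>r_i^2.$$
In both cases, Lemma 2 yields $\liminf\ell^{-2}L_s(\tau/\ell)\ge v_i/\tau^2$. By Fatou's lemma,
$$\liminf\frac{\Lambda(t_{i+1})-\Lambda(t_i)}\ell=\liminf\int_{\ell t_i}^{\ell t_{i+1}}\frac{\max(L_s(\tau/\ell),0)}{\ell^2}\,d\tau\ge v_i\big(\tau_i^{-1}-\tau_{i+1}^{-1}\big).$$
Together with (5), this proves (8) for $i+1$.

*Step 4: conclusion.* Refine and extend the set of radii so that $W$ increases to $V_-$ almost everywhere. Since $t_{m+1}=T/2$, monotone convergence gives
$$\liminf\frac{\Lambda(T/2)}\ell\ge\begin{cases}\alpha(V_-)&\text{in case I},\\ 1/\theta(V_-)-1&\text{in case II}.\end{cases}$$
By (6), $A\ge\sqrt T\,e^{\Lambda(T/2)-C}$. Case I with $\ell=\log(1/\varepsilon)$ therefore proves the bound on $A^*$.

Suppose that the bound on $J_I^*$ fails. Then for some $\theta'>\theta(V_-)$ there are models with $\mathrm{err}(s)\ge\varepsilon\to0$ and $J_I\le\varepsilon^{\theta'}$. This is case II with $\ell=\theta'\log(1/\varepsilon)$. By (6),
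$$e^{-\ell}\ge J_I\ge e^{\Lambda(T/2)-C}e^{-\ell/\theta'}.$$
Thus $1/\theta'\ge1/\theta(V_-)$, a contradiction. ∎

**Proof of the upper bounds.** Let $r_*$ be as in Lemma 4(b). Fix $\gamma>0$ and radii with $r_1\le r_*/3$. Put $v_i=V_+(r_{i+1}+\gamma)+\gamma$ for $i<m$, and $v_m=R^2+\gamma$. For either schedule and large $\ell$, define a model on $(0,T]$ in three ranges.

- For $t\le\tau_1/\ell$, use Lemma 4(b) with $\rho(t)^2=8t(\ell+\log(1/t))$. This is allowed because $\rho(t)^2\le4r_1^2+o(1)$. We obtain $b\le Ce^{-2\ell}$ and
$$\int_0^{\tau_1/\ell}L_s\le C\int_0^{\tau_1/\ell}\Big(1+\sqrt{\ell/t}+\sqrt{\log(1/t)/t}\Big)dt\le C.$$
- For $\tau_i/\ell<t\le\tau_{i+1}/\ell$ with $i<m$, use Lemma 4(a) with $\rho=r_{i+1}$ and $r=r_{i+1}+\gamma$. We may take $L_s=v_i/t^2$, and we have $b\le\exp(-\ell r_{i+1}^2/(2\tau_{i+1}))$.
- For $t>\tau_m/\ell$, use the exact score. Then $b=0$, and we may take $L_s=v_m/t^2$.

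All these values of $L_s$ are nonnegative. Restricting the model to $(\delta,T]$ can therefore only decrease $I$, $A$, $J_I$ and $J_{SM}$. By (5),
$$I(t)\le Ce^{\ell(u_i-1)}\quad\text{for }t\le\min(\tau_i/\ell,T),\qquad i=1,\dots,m+1. \tag{9}$$

With Schedule I, we have $b\le e^{-\ell}$ at all times and $A\le Ce^{\ell\alpha(W)}$. Choosing $\ell=\log(T/\varepsilon)$ gives $A^*(\varepsilon)\le C\varepsilon^{-\alpha(W)}$.

With Schedule II, we have $\sqrt b\le e^{-\ell u_{i+1}}$ on the $i$th middle interval. Thus (9) gives $I\sqrt b\le Ce^{-\ell}$ at all times. Now add a constant vector of length $2\varepsilon/T$ to the model on $[T/2,T]$. This leaves $L_s$ unchanged and gives
$$\mathrm{err}(s)=\varepsilon,\qquad J_I\le Ce^{-\ell}+C\varepsilon e^{\ell(u_{m+1}-1)}.$$
Choosing $\ell=\theta(W)\log(1/\varepsilon)$ gives $J_I^*(\varepsilon)\le C\varepsilon^{\theta(W)}$.

Finally, keep $r_1$ and $r_m$ fixed, and let $\gamma$ and the mesh tend to zero. Then $W\to V_+$ boundedly and almost everywhere on $[r_1,r_m]$. The range $r>r_m$ contributes $O(R^2/r_m^2)$ to the integrals defining $\alpha(W)$ and $\theta(W)$, and $W=0\le V_+$ below $r_1$. Letting $r_m\to\infty$ completes the proof. ∎

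### A.2 Technical lemmas

For a single vector field $S$, write $b_t(S)=\mathbb E_{p_t}|S-\nabla\log p_t|^2$. Put
$$F_t(x)=-2t\log\int e^{-|x-y|^2/2t}\mu(dy),\qquad\text{so that}\quad p_t=(2\pi t)^{-d/2}e^{-F_t/2t}.$$

**Lemma 1.** *We have $F_t\ge D^2$, and $F_t\to D^2$ locally uniformly as $t\to0$. If $t_j\to0$ and $x_j\to x$, every weak limit point of $\mu_{t_j,x_j}$ is supported in $\Gamma(x)$. Consequently,*
$$V_+(r)\le\tfrac14\sup_{x\in K^r}(\operatorname{diam}\Gamma(x))^2.$$

*Proof.* By compactness, $c_\eta=\inf_{y\in K}\mu(B(y,\eta))>0$ for each $\eta>0$. The first claim follows from
$$D^2\le F_t\le(D+\eta)^2+2t\log(1/c_\eta).$$
The $\mu_{t,x}$-mass of $\{y:|x-y|^2\ge D(x)^2+\eta\}$ is at most $\exp((F_t(x)-D(x)^2-\eta)/2t)$. This tends to zero locally uniformly, which proves the second claim. For the last claim, use the compactness of $K^r$ and the fact that a random variable in an interval of length $l$ has variance at most $l^2/4$. ∎

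**Lemma 2.** *Fix $0<r<\rho$. For all small $t$, every field $S$ with one-sided Lipschitz constant $L$ and $b_t(S)\le e^{-\rho^2/2t}$ satisfies*
$$L\ge V_t(r)/t^2-3/t.$$

*Proof.* Choose $x_0\in K^r$ and a unit vector $\nu$ with $\nu^\top\Sigma_t(x_0)\nu=V_t(r)$. The gradient of $\nu^\top\Sigma_t\nu$ is
$$t^{-1}\int(\nu\cdot(y-m_t))^2(y-m_t)\,\mu_{t,x}(dy),$$
which has norm at most $R^3/t$. Put $h=t^2/(2R^3)$. By (3),
$$\nu^\top\nabla^2\log p_t\,\nu\ge V_t(r)/t^2-2/t\quad\text{on }B(x_0,2h).$$
Suppose that the conclusion fails, and let $f=\nabla\log p_t-S$. Then
$$(f(x+h\nu)-f(x))\cdot\nu\ge h/t\quad\text{for all }x\in B(x_0,h).$$
Squaring and integrating gives
$$4\int_{B(x_0,2h)}|f|^2dx\ge\operatorname{vol}(B(x_0,h))\,h^2/t^2=ct^{2d+2}.$$
By Lemma 1, $F_t\le r^2+o(1)$ on this ball. Hence $b_t(S)\ge e^{-(r^2+o(1))/2t}$, which contradicts the hypothesis for small $t$. ∎

**Lemma 3.** *For all $t>0$, every field $S$ with one-sided Lipschitz constant $L$ satisfies $L\ge-C(1+\sqrt{b_t(S)})$.*

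*Proof.* We may assume $b_t(S)<\infty$. Let $X,X'$ be independent with law $p_t$, and put $v=\mathbb E|X-\mathbb EX|^2$. Then $v\ge\operatorname{tr}\operatorname{Cov}(\mu)>0$. Integration by parts gives $\mathbb E[\nabla\log p_t(X)\cdot(X-\mathbb EX)]=-d$. Therefore
$$Lv\ge\tfrac12\mathbb E[(S(X)-S(X'))\cdot(X-X')]=\mathbb E[S(X)\cdot(X-\mathbb EX)]\ge-d-\sqrt{v\,b_t(S)}.$$
Divide by $v$. ∎

**Lemma 4.** *(a) Fix $0<\rho<r$. For all small $t$, there is a smooth field $S$ with $b_t(S)\le e^{-\rho^2/2t}$ and one-sided Lipschitz constant $V_t(r)/t^2+C_{\rho,r}/t$.*

*(b) Under (A4), there are $r_*,t_*,C>0$ with the following property. For $0<\rho\le r_*$ and $t\le t_*$, there is a Lipschitz field $S$ with $b_t(S)\le Ct^{-2}e^{-\rho^2/4t}$ and one-sided Lipschitz constant $C(1+\rho/t)$.*

*Proof.* By (3), $|\nabla\log p_t|\le(D+R)/t$. Write $X=Y+\sqrt tZ$, with $Y\sim\mu$ and $Z$ an independent standard Gaussian. Then $D(X)\le\sqrt t|Z|$. If $|S|\le C/t$ and $S=\nabla\log p_t$ on $K^a$, it follows that, for each $\gamma\in(0,1)$,
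$$b_t(S)\le Ct^{-2}\,\mathbb E\big[(1+|Z|)^2\mathbf 1_{\sqrt t|Z|>a}\big]\le C_\gamma t^{-2}e^{-(1-\gamma)a^2/2t}. \tag{10}$$

(a) Choose $a\in(\rho,r)$ and a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $K^a$ and is supported in $K^r$. Take $S=\chi\nabla\log p_t$. The product rule and (3) give the one-sided bound. Inequality (10) with small $\gamma$ gives the error bound.

(b) Choose $r_*$ so that $K^{3r_*}$ lies in a tubular neighborhood of $K$. Let $n=\dim K$. On $K^{2r_*}$, define
$$w_t(x)=\log\Big(t^{-n/2}\int e^{-(|x-y|^2-D(x)^2)/2t}\mu(dy)\Big),$$
so that $\nabla\log p_t=-\nabla(D^2)/(2t)+\nabla w_t$.

We first show that $w_t$ is bounded in $C^2$ as $t\to0$. For $x$ near a given point of $K^{2r_*}$, the function $y\mapsto|x-y|^2$ on $K$ has a unique minimum, which is nondegenerate. The Morse lemma with parameters gives local coordinates $z$ on $K$, smooth in $x$, in which $|x-y|^2=D(x)^2+|z|^2$. Thus
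$$e^{w_t(x)}=\int_{\mathbb R^n}e^{-|z|^2/2}\psi(x,\sqrt tz)\,dz+O(e^{-c/t})\quad\text{in }C^2,$$
where $\psi$ is smooth, has compact support in its second variable, and satisfies $\psi(x,0)>0$. The right-hand side converges in $C^2$ to a positive function. Compactness of $K^{2r_*}$ gives the claim.

Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $K^{r_*}$ and supported in $K^{2r_*}$. Set
$$S=\chi\cdot\Big(-\frac{\min(D,\rho)}t\nabla D+\nabla w_t\Big),$$
extended continuously to $K$. This field is Lipschitz and equals the score on $K^\rho$. So (10) with $\gamma=\frac12$ gives the error bound.

The expression in parentheses has norm at most $\rho/t+C$. Almost everywhere, its Jacobian is
$$-\frac{\mathbf 1_{D<\rho}}t\nabla D\nabla D^\top-\frac{\min(D,\rho)}t\nabla^2D+\nabla^2w_t.$$
On $K^{2r_*}\setminus K$, the eigenvalues of $\nabla^2D$ are nonnegative in the normal directions and bounded in the tangent directions. Hence $\nabla^2D\succeq-C\,\mathrm{Id}$. The symmetric part of $\nabla S$ is therefore at most $C(1+\rho/t)\,\mathrm{Id}$ almost everywhere. Since $S$ is Lipschitz, this gives the one-sided bound. ∎

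## B Proofs of Theorems 2 and 3

### B.1 Proofs

**Proof of Theorem 2.** We use the following part of the genericity theorem of Arnal, Cohen-Steiner and Divol [2, Theorem 1.1, condition (P1)]. For a $C^2$-open, $C^\infty$-dense set of smooth embeddings of $M$, the image $K$ has this property: whenever $z\notin K$ and $z\in\operatorname{conv}\Gamma(z)$, the set $\Gamma(z)$ is affinely independent.

*Lower bounds.* Such a $K$ has a hole, so Lemma 5 provides $r_0>0$ and points $x_t$. Along a subsequence, $x_t\to z$ with $D(z)=r_0$, and also $m_t(x_t)\to z$. By Lemma 1, $z\in\operatorname{conv}\Gamma(z)$.

Thus $\Gamma(z)$ consists of at most $d+1$ affinely independent points $y_i$, and $z=\sum\lambda_iy_i$ is a convex combination of them. As in the proof of Jung's theorem,
$$2r_0^2=\sum_{i,j}\lambda_i\lambda_j|y_i-y_j|^2\le\Big(1-\sum_i\lambda_i^2\Big)(\operatorname{diam}\Gamma(z))^2\le\frac d{d+1}(\operatorname{diam}\Gamma(z))^2.$$
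Lemma 6 gives $V_-(r)\ge\frac{d+1}{2d}r_0^2$ for $r>r_0$. Theorem 1 and (4) give both lower bounds.

*Optimality.* Let $a_0,\dots,a_d$ be unit vectors forming a regular simplex. Its edge length is $\Delta=\sqrt{2(d+1)/d}$. Put $h_0(u)=\max_ia_i\cdot u$ for $u\in S^{d-1}$.

For $\xi\in\mathbb R^d$, let $N=\max_i|\xi+a_i|$. Since $\sum a_i=0$, we have $N\ge1$. Every maximizer of $h_0(u)+\xi\cdot u$ has the form $(\xi+a_i)/N$. Hence the set of maximizers has diameter at most $\Delta$.

Consider the radial graphs $K=\{(1-\eta h(u))u:u\in S^{d-1}\}$. Expanding the squared distance shows that the nearest points to $x=\eta\xi$ correspond to the maximizers of
$$\Phi(u)=h(u)-\tfrac\eta2h(u)^2+(1-\eta h(u))\,\xi\cdot u.$$
Fix $\zeta\in(0,1)$. We claim that if $\eta>0$ and $\|h-h_0\|_\infty$ are small enough, then
$$\operatorname{diam}\Gamma(x)\le\Delta+\zeta\quad\text{for all }x. \tag{11}$$
Otherwise, take counterexamples with $\eta_j\to0$ and $h_j\to h_0$ uniformly, and pass to a subsequence. If $\xi_j\to\xi$, then $\Phi_j\to h_0+\xi\cdot u$ uniformly. If $|\xi_j|\to\infty$ and $\xi_j/|\xi_j|$ converges, then $\Phi_j/|\xi_j|$ converges uniformly to a nonzero linear function. In both cases, limits of maximizers maximize the limit function, so they lie within distance $\Delta$ of each other. This contradiction proves (11).

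Fix a smooth $h$ close enough to $h_0$, and decrease $\eta$ further. If $D(x)\le1-\zeta$, then $|x|\ge\zeta/2$. Thus $\Phi/|\xi|$ is within $O(\eta/\zeta)$ of $u\mapsto u\cdot x/|x|$ in $C^2$. This linear function has a unique maximum on the sphere, which is nondegenerate. So for small $\eta$, every $x\in K^{1-\zeta}$ has a unique nearest point.

Both arguments apply, with the same $\eta$, to a $C^2$-neighborhood of $h$. They therefore apply to an open set of embeddings, because a $C^2$-small perturbation of a radial graph is a $C^2$-close radial graph. By Lemma 1,
$$V_+\le\tfrac14(\Delta+\zeta)^2\,\mathbf 1_{r>1-\zeta}.$$
Apply Theorem 1 and (4) with $\kappa=(\Delta+\zeta)^2/(4(1-\zeta)^2)$, which tends to $(d+1)/(2d)$ as $\zeta\to0$. ∎

**Proof of Theorem 3.** At the points $x_t$ of Lemma 5,
$$(k+1)\lambda_{\max}(\Sigma_t)+t\,d\ge\operatorname{tr}\Sigma_t=\int|y-x_t|^2\mu_{t,x_t}(dy)-|m_t-x_t|^2\ge r_0^2-o(1).$$
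Hence $V_-(r)\ge r_0^2/(k+1)$ for $r>r_0$. Theorem 1 and (4) give the lower bounds.

For the equalities, we may rescale and take $\mu$ uniform on the unit sphere of $\mathbb R^{k+1}\subset\mathbb R^d$. Points with $D<1$ have a unique nearest point, so $V_+(r)=0$ for $r<1$.

It remains to show that $\Sigma_t\preceq\mathrm{Id}/(k+1)$. This is a known bound for vector spins [6], and we recall a proof. For $w\in\mathbb R^{k+1}$, the product formula for Bessel functions [15, §15.41] gives
$$\int e^{w\cdot y}\mu(dy)=\prod_j\big(1+|w|^2/z_j^2\big),$$
where the $z_j$ are the positive zeros of the Bessel function of the first kind of order $(k-1)/2$. The Hessian of the logarithm is at most $\sum_j2z_j^{-2}\,\mathrm{Id}$. This is its value at $w=0$, namely $\operatorname{Cov}(\mu)=\mathrm{Id}/(k+1)$. The nonzero block of $\Sigma_t(x)$ is this Hessian at the projection of $x/t$ onto $\mathbb R^{k+1}$. Thus $V_+\le\frac1{k+1}\mathbf 1_{r\ge1}$, and Theorem 1 gives the matching upper bounds. ∎

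### B.2 Technical lemmas

**Lemma 5.** *Suppose that $K$ has a $k$-hole. There are $r_0>0$ and points $x_t$, defined for all small $t$, such that $D(x_t)\to r_0$, $|m_t(x_t)-x_t|\le t$, and exactly $k+1$ eigenvalues of $\Sigma_t(x_t)$ exceed $t$.*

*Proof.* Take a class $\omega\in\tilde H_k(K^a)$ that is nonzero in $K^{a'}$, where $a'>a$. Let $r_0$ be the supremum of the $r$ for which $\omega$ is nonzero in $K^r$. Then $r_0>a$. Also $r_0<\infty$, because for large $r$ some ball contains $K^a$ and lies in $K^r$.

By Sard's theorem, there is a $w$ with $|w|\le t$ such that $G=F_t-2w\cdot x$ is a Morse function. Since $G\ge D^2-2t|x|$, each sublevel set of $G$ is compact and bounded uniformly for $t\le1$. By Lemma 1, $G\to D^2$ locally uniformly as $t\to0$.

Fix $0<\eta<(r_0-a)/2$. Choose regular values $c_1,c_2$ of $G$ with
$$r_0-2\eta<\sqrt{c_1}<r_0-\eta,\qquad r_0+\eta<\sqrt{c_2}<r_0+2\eta.$$
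For all small $t$,
$$K^a\subset\{G\le c_1\}\subset K^{r_0-\eta/2}\subset K^{r_0+\eta/2}\subset\{G\le c_2\}.$$
So $\omega$ is nonzero in $\{G\le c_1\}$ and zero in $\{G\le c_2\}$. The exact sequence of the pair gives
$$H_{k+1}(\{G\le c_2\},\{G\le c_1\})\ne0.$$

Up to homotopy, the larger sublevel set is obtained from the smaller by attaching one $i$-cell for each critical point of index $i$ with value in $(c_1,c_2)$ [9, §3]. Hence one of these critical points, $x_t$, has index $k+1$. It satisfies $|D(x_t)-r_0|\le3\eta$ for small $t$. By (3),
$$\nabla G=2(x-m_t-w),\qquad\nabla^2G=2(\mathrm{Id}-\Sigma_t/t),$$
which gives the other two properties. Finally, let $\eta$ tend to zero slowly with $t$. ∎

**Lemma 6.** *If $\Gamma(z)$ is affinely independent, then $V_-(r)\ge\frac14(\operatorname{diam}\Gamma(z))^2$ for all $r>D(z)$.*

*Proof.* We may assume that $\Gamma(z)=\{y_0,\dots,y_n\}$ with $n\ge1$, and that its diameter is $|y_0-y_1|$. By affine independence, there are vectors $w_\lambda$, affine in $\lambda\in[0,1]$, such that
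$$(w_\lambda\cdot y_i)_{i=0}^n=(1-\lambda,\lambda,0,\dots,0)$$
up to a constant added to all entries.

Let $y\in\Gamma(z+\eta w_\lambda)$ with $\eta>0$. Comparing $y$ with $y_i$ and using $|z-y|\ge|z-y_i|$ gives $w_\lambda\cdot y\ge w_\lambda\cdot y_i$ for every $i$. As $\eta\to0$, all limit points of such $y$ lie in $\Gamma(z)$.

Let $N_0,N_1$ be open balls of a small radius $\gamma$ around $y_0,y_1$. It follows that, for small $\eta$, we have $\Gamma(z+\eta w_\lambda)\subset N_0\cup N_1$ for all $\lambda$. This set lies in $N_0$ when $\lambda=0$, and in $N_1$ when $\lambda=1$. Fix such an $\eta$ for which the segment $\{z+\eta w_\lambda\}$ lies in $K^r$.

By Lemma 1, the posterior mass of $N_0\cup N_1$ tends to $1$ uniformly on this segment as $t\to0$. The mass of $N_0$ tends to $1$ at one end and to $0$ at the other. By continuity, it equals $\frac12$ at some point of the segment. At that point, the posterior variance in the direction of $y_1-y_0$ is at least $\frac14(|y_1-y_0|-2\gamma)^2-o(1)$. Let $t\to0$ and then $\gamma\to0$. ∎

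## C Proofs of Corollaries 1 and 2 and Proposition 1

**Proof of Corollary 1.** Since $K$ is closed and not convex, some point of the relative interior of $\operatorname{conv}K$ lies outside $K$. Translate it to the origin, and let $E$ be the linear span of $K$.

The function $|x|^2-F_t(x)$ has gradient $2m_t(x)\in E$. It converges locally uniformly to $\max_{y\in K}(2x\cdot y-|y|^2)$, which tends to $+\infty$ as $|x|\to\infty$ in $E$. So for small $t$, its restriction to $E$ has a local minimum $x_t$ in a fixed ball. There $m_t(x_t)=0$, and hence $\operatorname{tr}\Sigma_t(x_t)\ge D(0)^2$. Thus $V_-(r)\ge D(0)^2/d>0$ for large $r$, which proves the first claim.

For the L-shaped set and $0<a<1$, the nearest points to $(a,a)$ are exactly $(a,0)$ and $(0,a)$. Lemma 6 gives $V_-(r)\ge r^2/2$ for $0<r<1$. The integrals defining $\alpha$ and $\theta$ both diverge at zero. ∎

**Proof of Corollary 2.** We use Le Cam's two-point method with parameters $0$ and $h=1/(2\sqrt n)$. Let $p_t^h$ be the noised density for $\mu_h$. Then $p_t^h/p_t=1+h\varphi(m_t)\in[\frac12,\frac32]$. Since $\nabla m_t=\Sigma_t/t$,
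$$|\nabla\log p_t^h-\nabla\log p_t|\ge\frac{2h}{3t}|\Sigma_t\nabla\varphi|.$$
The vector $\Sigma_t\nabla\varphi$ never vanishes, because $\varphi$ is nonconstant on $K$. The triangle inequality in $L^2(p_t)$ therefore gives
$$\mathrm{err}_0(s)+\sqrt2\,\mathrm{err}_h(s)\ge ch$$
for every model, where the subscript indicates the data distribution.

Also $\mathrm{KL}(\mu_h\|\mu)\le h^2$, so Pinsker's inequality gives $\mathrm{TV}(\mu_h^{\otimes n},\mu^{\otimes n})\le\frac12$. Hence, under one of the two laws, the corresponding error is at least $ch/3$ with probability at least $\frac14$.

It remains to apply the lower bound of Theorem 1 along the sequence $\mu_h$. Since $d\mu_h/d\mu\to1$ uniformly, the posterior covariances of $\mu_h$ and $\mu$ differ by $o(1)$, uniformly in $(t,x)$. Lemmas 2 and 3 thus hold for $\mu_h$ with uniform constants, and with $V_t(r)-o(1)$ in place of $V_t(r)$. The proof of the lower bound uses the data only through these two lemmas. It gives $J_I\ge(ch/3)^{\theta(V_-)+o(1)}$, which exceeds $n^{-\theta'/2}$ for large $n$. ∎

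**Proof of Proposition 1.** Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac12,\infty)$. For $\sigma,z>0$ and $\eta\in(0,1)$, put $a(t)=(1-\gamma/2)\sqrt{\beta(t)/\eta}$ and
$$p_0=\eta\,\mathcal N(0,\sigma^2\mathrm{Id})+(1-\eta)\,\mathcal N(ze_1,\sigma^2\mathrm{Id}),\qquad s(x,t)=\chi(x_1/z)\,(L(t)x_1+a(t))\,e_1.$$
Then (1) holds with $L_s=L$.

By convexity of Fisher information, $\mathbb E_{p_t}|\nabla\log p_t|^2\le d/\sigma^2$. As $z\to\infty$, uniformly in $t$,
$$\mathbb E_{p_t}|s|^2\to\eta L^2(\sigma^2+t)+(1-\gamma/2)^2\beta.$$
Choose $\sigma$ large and then $\eta$ small. The triangle inequality gives $b\le\beta$ for all large $z$.

As $z\to\infty$, a reverse path meets the slab $z/3\le x_1\le z/2$ with probability tending to zero. Paths from the first component that avoid the slab follow a linear equation. The first coordinate of its solution ends with a Gaussian law of mean $\int_0^TIa\,dt$.

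Thus the distribution functions of the first marginals of $p_0$ and $q_0$ converge to $\eta$ times those of two Gaussians, with means $0$ and $\int_0^TIa\,dt$. Restrict the quantile formula for $W_2^2$ of these marginals to $(0,\eta)$. Fatou's lemma and Jensen's inequality give
$$\liminf_{z\to\infty}W_2(p_0,q_0)\ge\sqrt\eta\int_0^TIa\,dt=(1-\gamma/2)\int_0^TI\sqrt\beta\,dt.$$
Taking $z$ large proves the proposition. ∎
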